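# Worst-case length of discrete plans in hierarchical synthesis for affine systems with convex transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical control synthesis first selects a plan, that is, a sequence of neighboring cells, and then looks for a feedback that makes the sampled system follow it. We ask how long the shortest followable plan can be when some plan can be followed with robustness margin $\varepsilon$. The dimension $n\ge2$ is fixed, the number of cells is a sufficiently large constant, and plans may revisit cells. For disturbed piecewise affine systems with a convex set of inputs for each cell transition, the worst case is $\exp(\varepsilon^{-(n-1)/(n+1)+o(1)})$. The upper bound is obtained by averaging many controllers. The lower bound comes from a counter stored in the support function of a convex reachable set. The same counter can be run by stable linear time-invariant systems with convex input and disturbance sets. For these systems, the exponent of $1/\varepsilon$ is at least $1/3$ in dimension $15$ and equals $1-2/n+O(n^{-2})$ for large $n$.

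## I. Introduction

Meyer and Dimarogonas [1] split control synthesis under a Linear Temporal Logic formula into three layers. The first chooses a sequence of regions of interest. The second connects consecutive regions by a *plan* in a partition $\mathcal P$ of the workspace. The third looks for a controller under which every trajectory from the first cell visits the cells of the plan at consecutive sampling times. When this fails, they suggest revising the plan as in [2].

The second layer is cheap because it returns a shortest path, with fewer than $|\mathcal P|$ steps. A natural improvement would be a second layer that succeeds whenever some plan can be followed with a margin $\varepsilon$. One may expect this to be affordable at least for linear and piecewise affine systems, which underlie the tools [4], [5]. Under a convexity assumption on the inputs, all valid sets along a plan are then convex.

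This paper finds how many steps such a second layer needs, up to a logarithmic factor in the exponent. Let $L$ be the length of the shortest followable plan, where cells may be revisited, and suppose that some plan has margin $\varepsilon$. We prove three results for fixed $n\ge2$ and small $\varepsilon$.

1. For every piecewise affine system with convex transitions (Assumption 1),
$$L\le|\mathcal P|\exp\!\Big(C_n\,\varepsilon^{-\frac{n-1}{n+1}}\,\big(\ln\tfrac1\varepsilon\big)^{\frac2{n+1}}\Big).$$
2. Some such system with $774$ cells has $L\ge\exp\big(c_n\,\varepsilon^{-\frac{n-1}{n+1}}\big)$.
3. Some sampled stable linear time-invariant (LTI) system, with convex input and disturbance sets and a number of cells independent of $\varepsilon$, has $L\ge\exp(c_n\varepsilon^{-\alpha})$. Here $\alpha=1/3$ for $n\ge15$, and $\alpha=1-2/(n-257)$ for $n\ge260$.

The examples depend on $\varepsilon$. In each of them, a feedback that is not tied to a plan reaches the target in $O(\varepsilon^{-n})$ steps. The exponential length is therefore a cost of the decomposition, whatever solver is used in the third layer.

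The exponent has an informal explanation. A convex body can record $N$ bits as boundary bumps of height $N^{-2/(n-1)}$. Perturbations of size $\varepsilon$ erase a bump in about $N^{-2/(n-1)}/\varepsilon$ steps, while a plan needs about $N$ steps to refresh all the bumps. These times agree when $N=\varepsilon^{-(n-1)/(n+1)}$.

Section II reviews earlier work and Section III states the problem. Section IV proves the upper bound. Section V builds the counter, which Section VI applies to piecewise affine and LTI systems.

## II. Related work

Plan following is studied in [1]–[3], and Liu [6] shows that a margin makes abstraction-based synthesis complete when no plan is imposed. We know of no published bound on $L$ for the classes considered here. A direct bound follows from the metric entropy of convex sets, due to Dudley [7] and Bronshtein [8]: cutting the plan between nearly equal valid sets gives $L\le|\mathcal P|\exp(O(\varepsilon^{-(n-1)/2}))$. Although this entropy estimate is sharp, the resulting bound on $L$ is not. The true exponent is below $1$ in every dimension.

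Exponentially long plans are familiar in discrete settings, including abstraction hierarchies [9], planning without observations [10] and synchronization of partial automata [11]. From [10], [11] and from hardness results for motion planning under uncertainty [12], we take the idea of using the set of possible states as a memory. Here this set must remain convex, evolve affinely in a fixed dimension, and retain its contents under exponentially many perturbations. By contrast, Mason and Girard [13] show that controllable switched linear systems with invertible matrices, unconstrained inputs and no disturbance have controllable mode sequences of length at most $n(n+1)/2$.

Several of our tools are classical: target tubes [14], convex combinations of controllers [15], support functions [16], and the Hamming code. Encoding bits by small independent changes to a sphere is the method behind the entropy lower bounds in [7], [8]. The new steps are the shortening argument of Section IV and the use of affine dynamics to read, test and rewrite these bits in Section V.

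## III. Problem formulation

Let $|\cdot|$ be the Euclidean norm, $\mathbb B$ its closed unit ball and $e_i$ the coordinate vectors. Sums of sets are Minkowski sums. The support function of a set $K$ is $h_K(\theta)=\sup_{z\in K}\theta^\top z$. Every finite, convex, positively homogeneous function is the support function of a unique compact convex set [16].

### A. System description

The workspace is a box in $\mathbb R^n$ with a uniform partition $\mathcal P$. After rescaling, the cells are translates of $[-1,1)^n$. Some cells are obstacles and the others are *free*. Two cells are *neighbors* if they are equal or share a facet.

The successors of a state $z\in\sigma$ under an input $u\in U_\sigma$ form the set
$$F(z,u)=A_\sigma z+u+D_\sigma,\qquad D_\sigma\neq\emptyset. \tag{1}$$
Input matrices and affine terms are absorbed in $U_\sigma$.

**Assumption 1** (convex transitions). *For all neighbors $\sigma,\sigma'$, some convex set $U_{\sigma\sigma'}\subseteq U_\sigma$ contains every $u\in U_\sigma$ such that $F(z,u)\subseteq\sigma'$ for at least one $z\in\sigma$.*

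This holds when all $U_\sigma$ are convex, and thus for every sampled LTI system with a convex input set.

### B. Followable plans

Fix two free cells $\pi\ne\pi'$. A *plan* of length $r$ is a sequence $\sigma_0\dots\sigma_r$ of free cells from $\pi$ to $\pi'$ in which consecutive cells are neighbors.

Write $X\to_\varepsilon Y$ if each $z\in X$ has an input $u$ with $F(z,u)+\varepsilon\mathbb B\subseteq Y$. A plan has *margin* $\varepsilon$ if there are *valid sets* $V_k\subseteq\sigma_k$ such that
$$\sigma_0=V_0\to_\varepsilon V_1\to_\varepsilon\dots\to_\varepsilon V_r .$$
It is *followable* if it has margin $0$. This is the third-layer problem of [1], which constrains only the sampling instants. As in [3], the controller may depend on the position $k$ in the plan, so cells can be revisited.

For subsets of neighboring cells, Assumption 1 shows that $X\to_\varepsilon Y$ implies $\operatorname{conv}X\to_\varepsilon\operatorname{conv}Y$. Valid sets can thus be taken convex. They are always nonempty.

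**Problem 2.** *Given that some plan has margin $\varepsilon>0$, how large can the length $L$ of the shortest followable plan be?*

**Remark 3.** Without a prescribed plan, $O(|\mathcal P|\varepsilon^{-n})$ steps suffice. Split the cells into that many boxes of diameter at most $\varepsilon$. After one step, the current box lies in $V_1$. From then on, use the input for the largest $k$ such that $V_k$ contains the current box. The next box lies in $V_{k+1}$, so no box is repeated before $\pi'$ is reached.

## IV. Shortening a robust plan

### A. Averaging of controllers

Consider consecutive neighbors $\sigma_0\dots\sigma_m$ and nonempty convex sets $V_k\subseteq\sigma_k$ with $V_0\to_\varepsilon\dots\to_\varepsilon V_m$. Fix $\rho>0$. A point $z\in\sigma_0$ *approaches at time* $k\in\{1,\dots,m\}$ if there are sets $T_l\subseteq\sigma_l$ with
$$\{z\}=T_0\to_\varepsilon\dots\to_\varepsilon T_k\subseteq V_k+\rho\mathbb B .$$
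It is *captured* if there are sets $W_l\subseteq\sigma_l$ with $\{z\}=W_0\to_0\dots\to_0W_m\subseteq V_m$.

**Lemma 4.** *Under Assumption 1, a point that approaches at $1+\rho/\varepsilon$ or more different times is captured.*

*Proof.* Let $J$ be the set of these times, and let $T^k_l$ be the sets associated with $k\in J$. Put $S^k_l=T^k_l$ for $l<k$ and $S^k_l=V_l$ for $l\ge k$. Define
$$W_l=\frac1{|J|}\sum_{k\in J}S_l^k\subseteq\sigma_l .$$
Then $W_0=\{z\}$ and $W_m=V_m$.

Let $x\in W_{l-1}$ be the average of points $x^k\in S^k_{l-1}$. For $k\ne l$, choose $u^k$ steering $x^k$ into $S^k_l$ with margin $\varepsilon$. If $l\in J$, choose $u^l$ steering $x^l$ into $T^l_l$. All these inputs lie in $U_{\sigma_{l-1}\sigma_l}$, so their average $u$ is admissible. By (1), any $y\in F(x,u)$ is the average of points $y^k\in F(x^k,u^k)$.

If $l\notin J$, then $y\in W_l$. Otherwise, write $y^l=v+e$ with $v\in V_l$ and $|e|\le\rho$. Then
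$$y=\frac1{|J|}\Big(v+\sum_{k\in J\setminus\{l\}}\Big(y^k+\frac e{|J|-1}\Big)\Big)\in W_l,$$
because $|e|/(|J|-1)\le\varepsilon$. ∎

### B. Upper bound

We use Bronshtein's theorem [8]: for $n\ge2$, the compact convex subsets of a fixed cube have a $\rho$-net of size $\exp(O(\rho^{-(n-1)/2}))$ in the Hausdorff metric. Apply it to closures with precision $\rho/3$, where $\rho\le1$. The nonempty convex subsets of a cell then fall into $\exp(O(\rho^{-(n-1)/2}))$ *classes*, with $V\subseteq V'+\rho\mathbb B$ for any $V,V'$ in one class.

**Theorem 5.** *Let $n\ge2$ and $0<\varepsilon\le1/2$. If Assumption 1 holds and some plan has margin $\varepsilon$, then*
$$L\le|\mathcal P|\exp\!\Big(C_n\,\varepsilon^{-\frac{n-1}{n+1}}\,\big(\ln\tfrac1\varepsilon\big)^{\frac2{n+1}}\Big),$$
*where $C_n$ depends only on $n$.*

*Proof.* Let $\sigma_0\dots\sigma_r$ have margin $\varepsilon$, with convex valid sets $V_t$. Set
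$$\rho=\big(\varepsilon\ln\tfrac1\varepsilon\big)^{2/(n+1)},\qquad m=2\lceil1+\rho/\varepsilon\rceil,\qquad G=\tfrac{\varepsilon}{\sqrt n}\mathbb Z^n .$$
Choose an integer $q=O(\ln\frac1\varepsilon)$ such that each cell contains fewer than $2^q$ points of $G$. Let $V_t^\circ=\{z: z+\varepsilon\mathbb B\subseteq V_t\}$. Every point is a convex combination of points of $G$ within distance $\varepsilon$ of it, so for $t\ge1$,
$$V_{t-1}\to_0V_t^\circ\subseteq\operatorname{conv}(G\cap V_t). \tag{2}$$

*Keys.* Put $t_j=1+j(m+1)$. When $t_{j+1}\le r$, call $\sigma_{t_j}\dots\sigma_{t_{j+1}}$ *block $j$*, and apply Section IV-A to its first $m$ steps. By Lemma 4, a point that is not captured approaches at fewer than $m/2$ times. The probability that it approaches at each of $q$ independent uniform times is thus below $2^{-q}$. By the union bound, there are $k_1,\dots,k_q\in\{1,\dots,m\}$ such that every point of $G\cap\sigma_{t_j}$ approaching at all these times is captured.

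Fix such times for each block. The *key* of block $j$ consists of the cells $\sigma_{t_j}\dots\sigma_{t_j+m}$, the times $k_1,\dots,k_q$, and the classes of $V_{t_j+k_1},\dots,V_{t_j+k_q}$.

*Shortcuts.* Suppose that blocks $i$ and $j$ have the same key. Each $z\in G\cap V_{t_i}$ approaches the valid sets of block $j$ at the times $k_1,\dots,k_q$, as witnessed by the sets $V_{t_i+l}$. Hence $z$ is captured in block $j$. Taking convex hulls over these points and using (2), we can steer $V_{t_i}^\circ$ along the cells of block $j$ into $V_{t_j+m}$, and then into $V^\circ_{t_{j+1}}$.

Start a new plan with $\sigma_0\to_0V^\circ_{t_0}$. From $V_{t_i}^\circ$, follow the last block $j$ that has the key of block $i$, and repeat from $V^\circ_{t_{j+1}}$. When no block remains, finish with the at most $m$ remaining steps of the original plan. This plan is followable and uses each key at most once.

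*Counting.* There are at most $|\mathcal P|(2n+1)^mm^q\exp(O(q\rho^{-(n-1)/2}))$ keys. Therefore
$$\ln\frac L{|\mathcal P|}=O\big(m+q\ln m+q\rho^{-(n-1)/2}\big),$$
and the choice of $\rho$ gives the result. ∎

Applying the theorem to the disturbance sets $D_\sigma+\frac\varepsilon2\mathbb B$ shows that, with a larger $C_n$, the short plan can keep margin $\varepsilon/2$.

## V. A counter stored in a convex set

We now build a switched affine system in $\mathbb R^\nu$, $\nu\ge2$, which after initialization can stay in a cube along only one sequence of modes. Put $p=\nu-1$ and let $M$ be a sufficiently large integer. All implicit constants depend only on $\nu$.

### A. Scanning path

Define $Q\in SO(p)$ by $Qe_i=e_{i+1}$ for $i<p$ and $Qe_p=(-1)^{p-1}e_1$. Then $Q^{2p}=I$.

**Lemma 6.** *There are $N=\Theta(M^p)$ and an $N$-periodic sequence $d_t\in\{\pm1,\pm2\}$ such that the walk*
$$x_0=0,\qquad x_t=x_{t-1}+d_tQ^{t-1}e_1$$
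*is $N$-periodic, visits $N$ distinct points of $\mathbb Z^p$, and has diameter at most $M/2$.*

*Proof.* Let $m_i$ be the largest power of the $i$-th prime not exceeding $M/(4p)$. Coordinate $i$ runs through the cycle $0,2,\dots,2m_i-2,2m_i-1,\dots,3,1$. Step $t$ advances the coordinate $i\equiv t\pmod p$ by one place. Since $Q^{t-1}e_1=\pm e_i$, this defines $d_t$. The diameter is at most $2\sqrt p\max_im_i\le M/2$.

After $t=pj+l$ steps, with $0\le l<p$, the first $l$ coordinates have advanced $j+1$ places and the others $j$ places. The cycles have even length, so $x_t$ determines the parities of these numbers, and hence $l$. It then determines $j$ modulo each $2m_i$, that is, modulo $2m_1\cdots m_p$. Take $N=2pm_1\cdots m_p$. The sequence $d_t$ is $N$-periodic because $Q^N=I$. ∎

### B. Counter and tape

A *symbol* $s$ consists of a pointer $d(s)\in\{\pm1,\pm2\}$ and a digit in $\{0,1,2,*\}$. We identify the $16$ symbols with the integers $1,\dots,16$. A *letter* is one of the $256$ pairs $a=(s,s')$ of symbols.

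Let $f(s,s')$ be the following symbol. Its pointer is $d(s)$. If $s$ has digit $*$, so does $f(s,s')$. Otherwise, its digit is that of $s$ modulo $2$, plus a carry of $1$ if $s'$ has digit $2$ or $*$.

For $0\le t<N$, let $s_t$ have pointer $d_{t+1}$, with digit $*$ if $t=0$ and digit $0$ otherwise. Define, for $t\ge0$,
$$s_{t+N}=f(s_t,s_{t+1}),\qquad a_{t+1}=(s_t,s_{t+1}).$$
Then $d(s_t)=d_{t+1}$ for all $t$, and the digit $*$ occurs exactly at multiples of $N$.

**Lemma 7.** *There is $T\ge2^{N-1}$ such that $a_T\notin\{a_1,\dots,a_{T-1}\}$.*

*Proof.* Let $\Phi_j=\sum_{i=1}^{N-1}2^{N-1-i}\operatorname{digit}(s_{jN+i})$. Internal carries preserve this sum and the digit $*$ adds $1$. Thus $\Phi_{j+1}=\Phi_j+1$ unless $s_{jN+1}$ has digit $2$. Since $\Phi_j$ is bounded, there is a first $j$ for which this digit is $2$, and then $j=\Phi_j\ge2^{N-1}$. For $T=jN+1$, the letter $a_T$ is the first with digits $(*,2)$. ∎

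A *tape* is a finitely supported function $X:\mathbb Z^p\to\mathbb R$. Let $\gamma=2^{-1/N}$ and $g_d(x)=Qx+de_1$, and let $\mathbf 1_x$ be the indicator of $x$. A letter $a=(s,s')$ acts on tapes by
$$X\cdot a=\gamma\,X\circ g_{d(s)}+\Delta_a,$$
$$\Delta_a=-(100s+s')\,\mathbf 1_0+100\gamma^{-1}s'\,\mathbf 1_{d(s')e_1}+\gamma^{1-N}f(s,s')\,\mathbf 1_{g_{d(s)}^{-1}(0)} .$$
The three terms erase the current position, pass a symbol to the next position, and rewrite the previous one. The decay $\gamma$ will keep perturbations from accumulating.

Let $G_t=g_{d_1}\circ\dots\circ g_{d_t}$, so that $G_t(x)=Q^tx+x_t$. For $t\ge0$, define $X_t=Y_t\circ G_t$, where
$$Y_t=100\gamma^{-1}s_t\mathbf 1_{x_{t+1}}+\sum_{i=1}^{N-1}\gamma^{-i}s_{t+i}\mathbf 1_{x_{t+i}} .$$
By Lemma 6, $X_t(0)=Y_t(x_t)=0$. All $X_t$ and $\Delta_a$ are supported in $M\mathbb B$ and bounded by $4000$ in absolute value.

**Lemma 8.** *For $t\ge1$, we have $X_{t-1}\cdot a_t=X_t$, and $|(X_{t-1}\cdot a)(0)|\ge1$ for every letter $a\ne a_t$.*

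*Proof.* The definition of $Y_t$ gives
$$Y_t-\gamma Y_{t-1}=-(100s_{t-1}+s_t)\mathbf 1_{x_t}+100\gamma^{-1}s_t\mathbf 1_{x_{t+1}}+\gamma^{1-N}s_{t-1+N}\mathbf 1_{x_{t-1}} .$$
Composing with $G_t$ proves the first claim. For $a=(s,s')$,
$$(X_{t-1}\cdot a)(0)=\gamma Y_{t-1}\big(x_{t-1}+d(s)Q^{t-1}e_1\big)-(100s+s').$$
If $d(s)=d_t$, this equals $100(s_{t-1}-s)+(s_t-s')$, a nonzero integer when $a\neq a_t$. Otherwise, the first term lies in $[0,32]$, while $100s+s'>100$. ∎

### C. Encoding by support functions

Fix a smooth radial function $\beta$ on $\mathbb R^p$ with $\beta(0)=1$ and support in $\{|x|<1/2\}$. Let $\kappa=\kappa_0M^{-2}$, with $\kappa_0>0$ a small constant. For $\theta=(\theta',\theta_\nu)\in\mathbb R^p\times\mathbb R$, put
$$\varphi_X(\theta)=\kappa\,\theta_\nu\sum_xX(x)\,\beta\Big(\frac{M\theta'}{\theta_\nu}-x\Big),$$
with $\varphi_X(\theta)=0$ when $\theta_\nu=0$. For $d\in\{0,\pm1,\pm2\}$, define $A_d$ by
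$$A_d^\top\theta=\gamma\Big(Q\theta'+\frac dM\theta_\nu e_1,\ \theta_\nu\Big).$$
This map acts on $M\theta'/\theta_\nu$ as the isometry $g_d$, which preserves $\mathbb Z^p$. Hence
$$\varphi_X(A_d^\top\theta)=\varphi_{\gamma X\circ g_d}(\theta),\qquad\varphi_X(\pm e_\nu)=\pm\kappa X(0),\qquad\varphi_X(\pm e_i)=0\ \ (i<\nu). \tag{3}$$

The *modes* are the letters and two further modes, $\mathsf{reset}$ and $\mathsf{load}$. We write $a_0=\mathsf{load}$. A letter $a=(s,s')$ has matrix $A_a=A_{d(s)}$, and the other two modes have matrix $A_0$. Set
$$b=\frac{\kappa}{4\sqrt\nu},\qquad R=1-b,\qquad\eta=\frac b{5N},\qquad D=\tfrac23\mathbb B,\qquad U_{\mathsf{reset}}=\sqrt\nu\,\mathbb B .$$
Define compact convex sets $K_t$, $U_{\mathsf{load}}$ and $U_a$, for letters $a$, by
$$\begin{aligned}
h_{K_t}(\theta)&=(R-\tfrac23)|\theta|+\varphi_{X_t}(\theta),\\
h_{U_{\mathsf{load}}}(\theta)&=\tfrac23|A_0^\top\theta|-h_{K_0}(\theta),\\
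h_{U_a}(\theta)&=R|A_a^\top\theta|-(R-\tfrac23)|\theta|-\varphi_{\Delta_a}(\theta).
\end{aligned}\tag{4}$$

We check that these are support functions. The functions $\varphi_{X_t}$ and $\varphi_{\Delta_a}$ vanish unless $|\theta'|\le2|\theta_\nu|$, and their bumps have disjoint supports. They are thus smooth away from $0$, with Hessians of norm $O(\kappa M^2)=O(\kappa_0)$ on the unit sphere. Also, $|A_d^\top\theta|\to|\theta|$ in $C^2$ near the sphere as $M\to\infty$.

Each function in (4) is therefore $\frac13|\theta|$ or $\frac23|\theta|$ plus a positively homogeneous function whose Hessian on the sphere has norm at most $1/12$, provided $\kappa_0$ is small and $M$ is large. At a unit vector $\theta$, all these Hessians annihilate $\theta$, and that of $|\theta|$ is the identity on $\theta^\perp$. The functions in (4) are thus convex, and they remain so after subtracting any $\lambda|\theta|$ with $0\le\lambda\le1/4$.

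In mode $a$, the successors of $z$ are
$$A_az-u+D,\qquad u\in U_a. \tag{5}$$
We say that mode $a$ *steers* $Z$ into $Z'$ if every $z\in Z$ has an input for which (5) lies in $Z'$. For nonempty bounded sets, this implies
$$h_{Z'}(\theta)\ge h_Z(A_a^\top\theta)-h_{U_a}(\theta)+h_D(\theta)\quad\text{for all }\theta. \tag{6}$$

**Lemma 9.** *The following hold for large $M$.*

*(i) There are sets $H_{-1},H_0,\dots,H_T$, each the sum of $D$ and another set, with $H_t+\eta\mathbb B\subseteq(-1,1)^\nu$. The mode $\mathsf{reset}$ steers $[-1,1]^\nu$ into $H_{-1}$, and $a_t$ steers $H_{t-1}+\eta\mathbb B$ into $H_t$ for $0\le t\le T$.*

*(ii) Let $Z_{-1},\dots,Z_t$ be nonempty subsets of $[-1,1]^\nu$, where $Z_{-1}$ contains a translate of $D$. Let $c_0=\mathsf{load}$, and let $c_1,\dots,c_t$ be letters or $\mathsf{load}$. If each pair $(Z_{j-1},Z_j)$ satisfies (6) with mode $c_j$, then $c_j=a_j$ for all $j$. In particular, $c_t=a_T$ implies $t\ge T$.*

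*Proof.* Comparing support functions, using (3), (4) and Lemma 8, gives
$$A_0D=U_{\mathsf{load}}+K_0,\qquad A_{a_t}(K_{t-1}+D)=U_{a_t}+K_t\quad(t\ge1). \tag{7}$$
Since $X_t(0)=0$, we also have $h_{K_t+D}(\pm e_i)=R$ for all $i$.

For $0\le j\le t$, let $\Psi_{t,j}=A_{a_t}\cdots A_{a_{j+1}}$. Its transpose acts on $M\theta'/\theta_\nu$ as $G_j^{-1}\circ G_t$. It is thus $\gamma^{t-j}$ times the product of an orthogonal map and a shear of size $|x_t-x_j|/M\le1/2$, so
$$\|\Psi_{t,j}\|\le\tfrac32\gamma^{t-j}. \tag{8}$$
The same bound holds for $\Psi_{t,-1}=\Psi_{t,0}A_0$.

(i) Put $E_{-1}=\{0\}$ and $E_t=A_{a_t}(E_{t-1}+\eta\mathbb B)$. Take $H_{-1}=D$ and $H_t=K_t+E_t+D$. For $\mathsf{reset}$, use $u=A_0z$. The other steering claims follow from (7). By (8) and $1-\gamma\ge1/(2N)$, we have $E_t\subseteq3N\eta\mathbb B$. The inclusion in the open cube follows from $R+(3N+1)\eta<1$.

(ii) Let $y+D\subseteq Z_{-1}$. By (6) and (7),
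$$h_{Z_0}(\theta)\ge\theta^\top A_0y+h_{K_0+D}(\theta).$$
Taking $\theta=\pm e_i$ gives $|A_0y|\le\sqrt\nu\,b$. Suppose that $j$ is the first index with $c_j\ne a_j$. By induction, (6) and (7) give
$$h_{Z_{j-1}}(\theta)\ge\theta^\top\Psi_{j-1,0}A_0y+h_{K_{j-1}+D}(\theta).$$
By (8), $\|A_{c_j}\Psi_{j-1,0}\|\le2$ for large $M$. If $c_j$ is a letter, one more use of (6) yields, for unit $\theta$,
$$h_{Z_j}(\theta)\ge R+\varphi_{X_{j-1}\cdot c_j}(\theta)-2\sqrt\nu\,b .$$
By Lemma 8 and (3), one of $\theta=\pm e_\nu$ makes this at least $1-b+\kappa-2\sqrt\nu\,b>1$. If $c_j=\mathsf{load}$, then (6) gives $h_{Z_j}(e_1)\ge1-\frac13+\frac23-o(1)>1$, uniformly in $j$ as $M\to\infty$. Both cases contradict $Z_j\subseteq[-1,1]^\nu$. The last claim follows from Lemma 7. ∎

## VI. Application to piecewise affine and linear systems

It remains to make the plan select the modes. Given a small $\varepsilon$, take $M=\lfloor c\,\varepsilon^{-1/(\nu+1)}\rfloor$. Since $\eta=\Theta(M^{-(\nu+1)})$, a small constant $c>0$ makes $\eta/\varepsilon$ larger than any prescribed constant depending on $\nu$. By Lemmas 6 and 7,
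$$T\ge\exp\big(c_\nu\,\varepsilon^{-\frac{\nu-1}{\nu+1}}\big) \tag{9}$$
for some $c_\nu>0$.

### A. Piecewise affine systems

Take $\nu=n$ and a grid of $258\times3\times1\times\dots\times1$ cells. The bottom row consists of $\pi$, a *loading cell*, and $256$ *corridor cells*, in this order. Above each corridor cell is a *room*, and the rooms are labeled by the letters. The target $\pi'$ lies above room $a_T$. All other cells are obstacles.

Let $o_\sigma$ be the center of $\sigma$. A cell $\sigma$ *runs mode $a$ towards* $\sigma'$ if its successor sets are
$$o_{\sigma'}+A_a(z-o_\sigma)-u+D,\qquad u\in U_a .$$
The dynamics are as follows.

- The cell $\pi$ runs $\mathsf{reset}$ towards the loading cell, which runs $\mathsf{load}$ towards the first corridor cell.
- Room $a$ runs $a$ towards the corridor cell below it, except that room $a_T$ runs $a_T$ towards $\pi'$.
- A corridor cell has $A_\sigma=I$ and $D_\sigma=\{0\}$. Its inputs are the translations onto its room and onto the adjacent corridor cells.
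- Elsewhere, the state is constant.

Each transition from a corridor cell allows at most one input, and all other input sets are convex. Thus Assumption 1 holds.

**Theorem 10.** *For every $n\ge2$ and all sufficiently small $\varepsilon>0$, there is a system (1) with $774$ cells that satisfies Assumption 1, has a plan with margin $\varepsilon$, and has*
$$L\ge\exp\big(c_n\,\varepsilon^{-\frac{n-1}{n+1}}\big),$$
*where $c_n>0$ depends only on $n$.*

*Proof.* Measure states from the center of the current cell. Consider the plan that resets, loads, and then visits the rooms $a_1,\dots,a_T$. At most $256$ translations separate consecutive modes. After mode $a_t$ and $j$ translations, use the valid set $H_t+(j+1)\varepsilon\mathbb B$, and after the reset use $H_{-1}+\varepsilon\mathbb B$. If $257\varepsilon\le\eta$, Lemma 9(i) shows that this plan has margin $\varepsilon$.

Conversely, stop any followable plan at its first arrival in $\pi'$, and consider the part after its last visit to $\pi$. This part starts in the loading cell. Each of its valid sets contains a translate of $D$, and hence a point $z\in[-\frac13,\frac13]^n$.

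For $a\ne\mathsf{reset}$, the matrix $A_a$ is within $o(1)$ of a signed permutation, and $U_a\subseteq(\frac23+o(1))\mathbb B$. The center of any successor ball of $z$ is thus within $o(1)$ of the cell towards which the mode is run. The ball meets that cell, so the plan must enter it.

The plan therefore runs $\mathsf{load}$ and then a sequence of letters ending in $a_T$. Each of these steps satisfies (6). Corridor steps can only enlarge the centered valid set, so they can be omitted. Lemma 9(ii) and (9) give the bound. ∎

### B. Linear time-invariant systems

We now use a single matrix and a single convex input set. The state is $(z,v,y)\in\mathbb R^\nu\times\mathbb R^k\times\mathbb R^q$. The coordinate $y$ will force the input to select a mode. The coordinate $v$ will force the input to contain a copy of $Ez$, for a fixed $k\times\nu$ matrix $E$.

*1) Cells and modes.* The cells are $[-1,1)^{\nu+k}\times(2\xi+[-1,1)^q)$ for $\xi\in\{0,1\}^q$. Write $\xi=(\xi',\xi_{q-1},\xi_q)$. The free cells are $\pi=(0,1,1)$, labeled $\mathsf{reset}$, the cell $(0,1,0)$, labeled $\mathsf{load}$, and all cells $(\xi',0,0)$. We label the latter in one of two ways.

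- *Version A: $k=\nu$, $E=I$, $q=11$.* The first eight bits of $\xi'$ name a letter. The label is that letter if the ninth bit is $1$. Otherwise, it is a new mode $\mathsf{idle}$, with matrix $I$ and input set $D$. Each successive letter can be reached through at most nine idle cells.
- *Version B: $k=1$, $E=e_1^\top$, $q=257$.* Identify the letters with $\mathbb F_2^8$ so that $a_1=0$, and index the $255$ bits of $\xi'$ by the nonzero vectors. The label is the sum of the indices of the nonzero bits, that is, the Hamming syndrome. Each of these cells has a neighbor with any prescribed letter.

In both versions, some sequence of neighboring free cells starts in $\pi$ and then enters cells labeled $\mathsf{reset},\mathsf{load},a_1,\dots,a_T$, with at most nine idle cells before each letter. Its first step stays in $\pi$. Call it the *reference plan*, and let $\pi'$ be its last cell.

Every mode that is used satisfies $A_a=A_0+B_aE$ with $\|B_a\|=O(1)$. This is immediate in Version A. In Version B, it follows from $A_d=A_0+(\gamma d/M)e_\nu e_1^\top$.

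*2) Sampled dynamics.* By the convexity check after (4), each input set can be written as $U_a=U_a^-+\frac\eta{20}\mathbb B$ with $U_a^-$ compact and convex. For a free cell $\xi$ with label $a$, put
$$U^\xi=\big\{(B_a\omega-u,\,-\omega,\,2\xi):u\in U_a^-,\ \omega\in[-1,1]^k\big\}.$$
The input $(u_z,u_v,u_y)$ ranges over $U=\operatorname{conv}\bigcup_\xi U^\xi$. With $\tilde v=v-EA_0^{-1}z$, the dynamics are
$$\begin{aligned}
z^+&=A_0z+u_z+w_z,\\
v^+&=Ez+\tfrac\varepsilon3\tilde v+u_v+w_v,\\
y^+&=\tfrac\varepsilon3y+u_y+w_y .
\end{aligned}\tag{10}$$
In the coordinates $(z,\tilde v,y)$, the disturbance set is
$$D\times[-\lambda,\lambda]^k\times[-1+3\varepsilon,1-3\varepsilon]^q,\qquad\lambda=1-3\varepsilon-\tfrac2{3\gamma}>0 .$$
Each row of $EA_0^{-1}$ has the form $\pm e_i^\top/\gamma$. Hence $w_z$ ranges over $D$, and each component of $w_v$ and $w_y$ ranges over exactly $[-1+3\varepsilon,1-3\varepsilon]$. On the workspace, all components of $\frac\varepsilon3\tilde v$ and $\frac\varepsilon3y$ are at most $\varepsilon$ in absolute value.

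*3) Continuous time.* In the coordinates $(z,\tilde v,y)$, the matrix of (10) is $\operatorname{diag}(A_0,\frac\varepsilon3I)$. Since $A_0/\gamma\in SO(\nu)$, we have $A_0/\gamma=e^\Omega$ for a skew-symmetric $\Omega$. The matrix of (10) is thus $e^{\mathcal A}$, where
$$\mathcal A=\operatorname{diag}\big(\Omega+(\ln\gamma)I,\ (\ln\tfrac\varepsilon3)I\big)$$
is Hurwitz. Consider
$$\dot\zeta=\mathcal A\zeta+u+w,\qquad u\in\mathcal U,\quad w\in\mathcal D, \tag{11}$$
with sampling period $1$, constant inputs between samples and piecewise continuous disturbances.

The input acts through the invertible matrix $\int_0^1e^{t\mathcal A}dt$, so a compact convex $\mathcal U$ produces $U$. Since $e^{t\Omega}$ preserves balls, a suitable product $\mathcal D$ of a ball and a box produces the required disturbance set. Thus (10) is the sampled version of (11).

**Theorem 11.** *Let $\nu\ge2$ and $n\ge\min(2\nu+11,\ \nu+258)$. For all sufficiently small $\varepsilon>0$, there is a system of the form (11) in $\mathbb R^n$, with $\mathcal A$ Hurwitz, $\mathcal U$ and $\mathcal D$ compact and convex, and at most $2^{257}$ cells, whose sampled version has a plan with margin $\varepsilon$ and satisfies*
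$$L\ge\exp\big(c_\nu\,\varepsilon^{-\frac{\nu-1}{\nu+1}}\big).$$
*If $n\ge2\nu+11$, then $2^{11}$ cells suffice.*

*Proof.* The two versions have dimensions $2\nu+11$ and $\nu+258$. For larger $n$, add decoupled coordinates $\dot x=-x$ with the single cell $[-1,1)$.

We first follow the reference plan. To enter a cell $\xi$ with label $a$ while imitating an input $u\in U_a$ of (5), use the point of $U^\xi$ given by $\omega=Ez$ and by some $u^-\in U^-_a$ within $\eta/20$ of $u$. All components of $v^+$ and $y^+-2\xi$ are then at most $1-2\varepsilon$ in absolute value. Moreover, $z^+$ is within $\eta/20$ of (5).

If $\varepsilon\le\eta/20$, each step enlarges the $z$-part of the valid set by at most $\frac\eta{10}\mathbb B$, margin included. The idle mode steers every set $Y+D$ into itself. After mode $a_t$ and at most nine idle steps, the $z$-part therefore lies in $H_t+\eta\mathbb B$. By Lemma 9(i), the reference plan has margin $\varepsilon$.

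Conversely, suppose that an input sends all successors of a state of the workspace into a free cell $\xi$ with label $a$. The ranges of $w_v$ and $w_y$ force
$$\|Ez+u_v\|_\infty\le4\varepsilon,\qquad\|u_y-2\xi\|_\infty\le4\varepsilon .$$
Write the input as a convex combination of one point from each $U^\chi$. For each $i$, the cells with $\chi_i\ne\xi_i$ have total weight at most $2\varepsilon$. So $\xi$ has weight at least $1-2q\varepsilon$.

The input is thus within $O(\varepsilon)$ of a point $(B_a\omega-u^-,-\omega,2\xi)\in U^\xi$, and $|\omega-Ez|=O(\varepsilon)$, with constants independent of $M$. Consequently, $z^+$ ranges over $A_az-u+D$ for some $u$ with $|u-u^-|=O(\varepsilon)$. When $\eta/\varepsilon$ is large enough, $u\in U_a$.

Along any followable plan, the $z$-projections of the valid sets therefore satisfy (6), the mode being the label of the entered cell. At the last visit to $\pi$, the projection contains a translate of $D$. The next label is $\mathsf{load}$ and the final label is $a_T$. For idle steps, (6) reads $h_{Z'}\ge h_Z$, so these steps can be omitted. Lemma 9(ii) and (9) complete the proof. ∎

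For a class of systems in dimension $n$, let $L_n(\varepsilon)$ be the largest $L$ among members that have a plan with margin $\varepsilon$. Theorems 5, 10 and 11 give the following.

**Corollary 12.** *For systems (1) satisfying Assumption 1, with $n\ge2$ and a fixed bound of at least $774$ on the number of cells,*
$$\lim_{\varepsilon\to0}\frac{\ln\ln L_n(\varepsilon)}{\ln(1/\varepsilon)}=\frac{n-1}{n+1}.$$
*For sampled stable LTI systems with convex input and disturbance sets, $n\ge260$ and at most $2^{257}$ cells, the lower and upper limits of this ratio lie in $\big[1-\frac2{n-257},\,1-\frac2{n+1}\big]$.*

### C. Final comments

Curved sets are not essential. Replace the convex input sets by close inner polytopes and the disturbance sets by close outer polytopes. This keeps margin $\varepsilon/2$ and creates no new followable plan, so both lower bounds also hold for polytopic data.

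The example attaining the exact exponent uses two or three discrete inputs in each corridor cell. The LTI examples have one convex input set, but they need extra dimensions and have eigenvalues of order $\ln\varepsilon$. We have not optimized the numbers of cells or extra dimensions.

## VII. Conclusion

For piecewise affine systems with convex transitions and a sufficiently large constant number of cells, a planning layer that succeeds whenever a plan has margin $\varepsilon$ needs $\exp(\varepsilon^{-(n-1)/(n+1)+o(1)})$ steps in the worst case, and this many steps suffice. Stable LTI dynamics with convex inputs also require superpolynomial plans in every dimension $n\ge15$. Guaranteeing a number of steps polynomial in $1/\varepsilon$ on these classes therefore requires a different interface between the layers, for instance one in which the next cell depends on the observed state.

Two questions remain open: whether the logarithmic factor in Theorem 5 is necessary, and what the exact exponent is for LTI systems in each fixed dimension.

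## References

[1] P.-J. Meyer and D. V. Dimarogonas. Hierarchical decomposition of LTL synthesis problem for nonlinear control systems. arXiv:1712.06014.

[2] P.-J. Meyer and D. V. Dimarogonas. Abstraction refinement and plan revision for control synthesis under high level specifications. *IFAC World Congress*, 2017.

[3] P.-J. Meyer and D. V. Dimarogonas. Compositional abstraction refinement for control synthesis. arXiv:1712.06013.

[4] T. Wongpiromsarn, U. Topcu, N. Ozay, H. Xu and R. M. Murray. TuLiP: a software toolbox for receding horizon temporal logic planning. *HSCC*, 2011.

[5] B. Yordanov, J. Tůmová, I. Černá, J. Barnat and C. Belta. Temporal logic control of discrete-time piecewise affine systems. *IEEE Trans. Automatic Control* 57(6), 2012.

[6] J. Liu. Robust abstractions for control synthesis: robustness equals realizability for linear-time properties. arXiv:1803.01387.

[7] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approximation Theory* 10, 1974.

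[8] E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.* 17(3):393–398, 1976.

[9] C. Bäckström and P. Jonsson. Planning with abstraction hierarchies can be exponentially less efficient. *IJCAI*, 1995.

[10] J. Rintanen. Complexity of planning with partial observability. *ICAPS*, 2004.

[11] M. de Bondt, H. Don and H. Zantema. Lower bounds for synchronizing word lengths in partial automata. arXiv:1801.10436.

[12] J. Canny and J. Reif. New lower bound techniques for robot motion planning problems. *FOCS*, 1987.

[13] P. Mason and A. Girard. Controllable sequences of minimal length for discrete-time switched linear control systems. arXiv:2507.04731.

[14] D. P. Bertsekas and I. B. Rhodes. On the minimax reachability of target sets and target tubes. *Automatica* 7, 1971.

[15] F. Blanchini and S. Miani. *Set-Theoretic Methods in Control*. Birkhäuser, 2008.

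[16] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
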